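\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Feature-Sharing Modular Neuronal Networks:\\ Memory Retrieval as Rigidity Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-modular autoassociator is considered in which every module stores $D$ features, independent patterns choose their features uniformly, and connections record only pairwise associations between adjacent modules. The question is which part of a pattern can be recovered, by any mechanism, from a random error-free cue of positive density. It is answered for every architecture of bounded mean-square degree, every law of modular activation, and $P=D^\beta$ patterns with $1\le\beta<2$.

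Apart from an arbitrarily small fraction of the network, and up to a change of $P$ by a large constant factor, the retrievable modules form the \emph{rigid component} of the cue for a Laman-type count with parameter $\beta$. The error bounds are uniform in the number of modules. At $\beta=1$ the component is the complement of the uncued activity isles. At $\beta=3/2$ it is the set of joints that cannot move in a generic planar bar framework pinned at the cue. The entropy of the spurious states is given, to leading order in $\log D$, by the number of floppy modes.

For locally Poissonian random architectures this determines the capacity exponent for weak cues. For $1<\beta<2$ and $D\to\infty$, every dynamics of fixed range on such architectures retrieves a fraction that vanishes with the cue density. On lattices and other hyperfinite architectures, a rule of finite range approaches the general bound.
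\end{abstract}

\noindent{\bf Keywords:} Modular network; autoassociator; feature sharing; storage capacity; combinatorial rigidity.

\section{Introduction}

The association areas of the neocortex are commonly described as arrays of columns, each densely connected within itself and in contact with few of the others (Mountcastle, 1997). In the corresponding models a column, or \emph{module}, stores a repertoire of \emph{features}, and a memory \emph{pattern} is a combination of features held by different modules. The same feature can then serve many patterns. The price is ambiguity: a connection records that two features have occurred together, but not in which pattern.

O'Kane and Treves (1992) pointed out that such networks are threatened by \emph{memory glass} states, in which the modules retrieve features of different patterns. Fulvi Mari and Treves (1998) introduced sparse and correlated modular activation as a remedy. Mean-field estimates for Potts units with many inputs give capacities nearly quadratic in the number of features (Kropff and Treves, 2005). They do not apply when every module has a bounded number of neighbours.

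That extremely dilute case was studied by Fulvi Mari (2004), with a number of patterns proportional to the number of features. An oscillatory process was shown in simulations to overcome the local ambiguities. It was also found that some groups of active modules, the \emph{activity isles}, are cut off from the cue and bound the quality of any retrieval dynamics. This bound takes no account of feature sharing or of the memory load. It leaves open how much of a pattern the synapses still determine as the load grows, and how this depends on the architecture.

In the present paper the isles are shown to be the first member of a family of geometric obstructions that describes retrieval at all loads $D\le P<D^2$, for patterns and cues with the statistics of Section \ref{statistics}. The idea is as follows. A spurious state is a patchwork of pieces borrowed from other patterns. A piece covering $b$ modules can be borrowed from any of $P=D^\beta$ patterns and has to match in $b$ places, so its cost is $b-\beta$ in units of $\log D$. For $\beta=3/2$ this is half of $2b-3$, the count that governs the rigidity of bar frameworks in the plane (Laman, 1970; Lov\'asz and Yemini, 1982). The main result, Theorem \ref{main}, states that the modules rigidly attached to the cue can be retrieved and the others cannot, up to a small fraction of the network and a constant factor in the load.

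The closest rigorous results come from statistics. Bresler, Guo, Polyanskiy and Yao (2025) found the threshold for recovering a random hypergraph from its graph projection, which is the analogue of a fully connected network of fixed size. Wang and Hu (2026) showed that, among a fixed number of shuffled views of the same objects, the groups that can be matched are those selected by a partition formula for shared information (Chan et al., 2016). If every connection is read as a view, Theorem \ref{main} for a fixed network is a counterpart of their result. They also use a first moment over mixtures of objects and a counting converse, and their positive result for general laws extends to $K$ views of $n$ objects when $K\log K=o(\log n)$. Du (2025) described the recoverable part of a random graph alignment through balanced loads, which reappear here in the special case of tree-like architectures.

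Theorem \ref{main} places no restriction on the size of the network relative to $D$ and $P$, allows arbitrary short cycles, and does not reveal the active modules to the decoder. In a large network, wrong junctions between patterns occur in great number, so a union bound cannot exclude them. They are controlled here by a stability property of the rigid component under a random cue.

Section \ref{methods} defines the model and the notion of rigidity. Spurious states are counted in Section \ref{spurious}, and the main theorem is proved in Section \ref{quality}. Sections \ref{planar} and \ref{random} treat the planar case and the random architecture, and Section \ref{range} treats dynamics of finite range. The longer calculations are in the Appendices.

\section{Methods}\label{methods}

\subsection{Architecture}

The modules are the vertices of a simple graph $G=(V,E)$ with $|V|=M$, whose edges are called \emph{channels}. The subgraph induced by $T\subseteq V$ is $G[T]$. If module $m$ has $k_m$ neighbours, the only property of $G$ that enters the error bounds is
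\[
\kappa=\frac1M\sum_m(1+k_m)^2 .
\]
Note that $\kappa\ge1$ and $|E|\le\kappa M/8$. For a Bernoulli random graph of mean degree $s'$, $\kappa$ tends to $s'^2+3s'+1$. For a set $F$ of channels, $V(F)$ is the set of their endpoints and $v(F)=|V(F)|$. Logarithms are natural.

\subsection{Pattern statistics. Cue}\label{statistics}

The $P$ patterns are independent and identically distributed. Pattern $p$ activates a random set $S_p\subseteq V$, its \emph{foreground}. The law of the foreground is arbitrary, so any correlation between the activations of modules is allowed. Given $S_p$, the features $x^p_m$, $m\in S_p$, are independent and uniform in $\{1,\dots,D\}$. Quiescence is written $x^p_m=0$. The load is expressed as
\[
P=D^\beta,\qquad 1\le\beta<2 .
\]
The pattern to retrieve is $x=x^1$, with foreground $S=S_1$. Every module of $S$ belongs to the \emph{cue} $C$ independently with probability $\varrho>0$, and the network is given $C$ and $x_C$.

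This contains the statistics of Fulvi Mari (2004). There a fraction $\tau$ of the modules is active and $P=\nu D/\tau$, where $\nu$ is the mean number of patterns that share a feature.

\subsection{Synaptic trace and retrieval}

Learning leaves the \emph{trace} $J$, made of the counts
\[
J_m(a)=\#\{p:x^p_m=a\},\qquad J_{mn}(a,b)=\#\{p:x^p_m=a,\ x^p_n=b\}
\]
for $m\in V$, $mn\in E$ and $1\le a,b\le D$. The \emph{clipped trace} $\bar J$ records only which of the $J_{mn}(a,b)$ are positive.

A \emph{decoder} is any rule, possibly random, that computes a state $\hat x$ from the trace and the cue. It may know $G$ and the law of the patterns. The Hebbian weights of the neuronal model of Fulvi Mari (2004) are functions of $J$ and of quenched variables independent of $x^1,\dots,x^P$. Hence every dynamics of that model is a decoder. The positive results below are at the level of modules and use only $\bar J$.

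The retrieved set is $W=\{m\in S:\hat x_m=x_m\}$. The \emph{retrieval quality} is $\E|W|/\E|S|$, and its supremum over decoders is $Q^*$.

\subsection{Covers and rigidity}

In this subsection $\beta$ is any number in $(0,2)$. Let $A\subseteq T\subseteq V$. A \emph{cover} of $T$ anchored at $A$ consists of an \emph{anchor} $U$, with $A\subseteq U\subseteq T$, and a finite list $\B$ of \emph{patches}. Patches are subsets of $T$ with at least two elements, and every channel of $G[T]$ must lie inside $U$ or inside a patch. The \emph{$\beta$-cost} of the cover is
\[
|U|+\sum_{B\in\B}(|B|-\beta).
\]
The least cost is denoted by $r_\beta(T,A)$. It is at most $|T|$, since one may take $U=T$.

The set $T$ is \emph{$\beta$-rigid over $A$} if $r_\beta(T,A)=|T|$. This property is preserved when $A$ is enlarged, $\beta$ is decreased, or channels are added. A \emph{$\beta$-body} is a set of at least two modules that is $\beta$-rigid over every pair of its elements. The following lemma is the usual uncrossing argument for counts of this type.

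\begin{lemma}\label{basic}
(i) If $T_1\subseteq T$ is rigid over $A$, then $r_\beta(T,T_1)=r_\beta(T,A)$.

(ii) If $T_1$ is rigid over $A$ and $T_2$ is rigid over $T_1\cap T_2$, then $T_1\cup T_2$ is rigid over $A$.

(iii) In a least-cost cover anchored at $A$, the anchor is rigid over $A$ and every patch is a body.
\end{lemma}

\begin{proof}
(i) Clearly $r_\beta(T,T_1)\ge r_\beta(T,A)$. Take a cover $(U,\B)$ of $T$ anchored at $A$, and let $\B_1$ consist of the patches with $|B\cap T_1|\ge2$. Intersecting with $T_1$ gives a cover of $T_1$, so
\[
|T_1|\le|U\cap T_1|+\sum_{B\in\B_1}(|B\cap T_1|-\beta).
\]
Therefore the union of $T_1$, $U$ and the patches of $\B_1$ has at most $|U|+\sum_{\B_1}(|B|-\beta)$ elements. Using it as anchor and discarding $\B_1$ does not raise the cost.

(ii) Take a cover of $T_1\cup T_2$ anchored at $T_1$. Intersect it with $T_2$ and discard patches left with fewer than two elements. The cost falls by at least $|T_1\setminus T_2|$ and remains at least $|T_2|$. So $r_\beta(T_1\cup T_2,T_1)=|T_1\cup T_2|$, and (i) applies.

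(iii) A cover of $U$ of cost below $|U|$ could be substituted for $U$. A cover of a patch $B$, anchored at a pair and of cost below $|B|$, could be substituted for $B$, its anchor becoming a patch. Either would lower the cost.
\end{proof}

By (ii) there is a largest subset of $S$ that is $\beta$-rigid over $C$. It is the \emph{rigid component} $R_\beta=R_\beta(S,C)$, and it shrinks as $\beta$ grows. The \emph{floppy number} is
\[
\Phi_\beta=|S|-r_\beta(S,C).
\]

If $T$ is rigid over $A$, every connected component of $G[T]$ meets $A$. Otherwise that component could be removed from the anchor $T$ and made a patch, or dropped if it is a single module. For $\beta\le1$, a channel is rigid over either endpoint. Hence $R_1$ is the union of the components of $G[S]$ that meet the cue, and $S\setminus R_1$ is the union of the uncued activity isles.

For $\beta>1$, the identity
\begin{equation}\label{forest}
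|B|-\beta=(|B|-1)(2-\beta)+(|B|-2)(\beta-1)
\end{equation}
shows that a patch spanning a tree of three or more modules costs more than its channels taken separately.

\section{Results}

\subsection{Spurious states}\label{spurious}

A configuration $y\in\{1,\dots,D\}^T$, with $T\subseteq V$, is \emph{compatible} if $J_{mn}(y_m,y_n)>0$ on every channel of $G[T]$. For $A\subseteq S$, let $\N(A)$ be the number of compatible configurations on $S$ that agree with $x$ on $A$. Thus $\N(C)$ counts the true pattern together with the spurious states on $S$ that respect the cue and are supported on every channel.

Put $U(y)=\{m\in T:y_m=x_m\}$, and let $\chi(y)$ be the least $\beta$-cost of a cover of $T$ whose anchor is exactly $U(y)$. Define
\[
Z=\sum_{T\subseteq V}\ \sum_{y\text{ compatible on }T}D^{\chi(y)-|T|}.
\]
The empty configuration contributes $1$, so $Z\ge1$.

\begin{lemma}\label{count}
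$\E Z\le e^{2\kappa M}$.
\end{lemma}

\begin{proof}
Condition on $x$ and on all foregrounds. Let $y$ be compatible on $T$, with $U(y)=U$. Every channel of $G[T]$ not inside $U$ has a witness, that is, a pattern $p\ge2$ agreeing with $y$ at both ends. Choose one witness per channel, and split the channels having the same witness into connected classes.

This gives a partition into connected sets $F_1,\dots,F_j$, with witnesses $p_1,\dots,p_j$, such that $y=x^{p_i}$ on $V(F_i)$. Classes with the same witness have no module in common. The sets $V(F_i)$ are the patches of a cover, so
\[
D^{\chi(y)-|T|}\le D^{|U|-|T|-\beta j+\sum_i v(F_i)}.
\]
Now fix $T$, $U$ and the partition. There are at most $D^{|T|-|U|}$ choices of $y$ and $D^{\beta j}$ choices of witnesses. Each choice is realized with probability at most $D^{-\sum_i v(F_i)}$. The contribution to $\E Z$ is therefore at most $1$.

There are $3^M$ pairs $(T,U)$. A partition into connected classes is determined by the partitions it induces on the channels at each module, so there are at most $\prod_m k_m!$ of them. Finally, $3^M\prod_m k_m!\le e^{2\kappa M}$.
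\end{proof}

By Jensen's inequality, $\E\log Z\le2\kappa M$. Moreover, for all compatible $y$ and all $A\subseteq S$ simultaneously,
\begin{equation}\label{twobounds}
\chi(y)\le|T|+\frac{\log Z}{\log D},\qquad \N(A)\le Z\,D^{|S|-r_\beta(S,A)} .
\end{equation}
The second bound holds because every configuration counted by $\N(A)$ has $\chi(y)\ge r_\beta(S,A)$.

\begin{theorem}\label{entropy}
Each of $\E\log\N(C)$ and the conditional entropies $H(x\mid J,C,x_C)$ and $H(x\mid\bar J,C,x_C)$ differs from $\E\Phi_\beta\,\log D$ by at most $3\kappa M$.
\end{theorem}

\begin{proof}
It is shown in Appendix A that
\begin{equation}\label{lower}
H(x\mid J,S,C,x_C)\ge\E\Phi_\beta\,\log D-3\kappa M .
\end{equation}
All three quantities are at least the left-hand side. Since $H(S)\le M\log2$, all three are at most $M\log2+\E\log\N(C)$, which is bounded by Eq.~\ref{twobounds}.
\end{proof}

\subsection{Retrieval quality}\label{quality}

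\begin{theorem}\label{main}
Let the architecture and the foreground law be arbitrary, and let $P=D^\beta$ with $1\le\beta<2$. Let $0<\eps<1$ be such that $L=\eps\log D\ge3$, and put
\[
\delta=\frac{13\,\kappa\log L}{\varrho\sqrt L}.
\]
(a) If $\beta+\eps<2$, the decoder that samples $\hat x$ from the conditional law of $x$ given $(\bar J,C,x_C)$ satisfies
\[
\E\,|R_{\beta+\eps}\setminus W|\le\delta M .
\]
(b) Every decoder, even one that is given $J$ and $S$, satisfies
\[
\E\,|W\setminus R_{\beta-\eps}|\le\delta M .
\]
\end{theorem}

The exponents $\beta\pm\eps$ correspond to the loads $e^{\pm L}P$, and $\delta$ depends only on $L$, $\kappa$ and $\varrho$. A constant factor in the load thus separates the two statements, however large the network is.

Consider, for instance, a sequence of networks with $\kappa$ bounded, $\varrho$ fixed and $\E|S|/M$ bounded away from zero, for which $\E|R_\beta|/\E|S|$ tends to a function $q(\beta)$. If $D\to\infty$ and $\log P/\log D$ tends to a continuity point $\beta\in(1,2)$ of $q$, then $Q^*\to q(\beta)$. As $q$ is monotone, at most countably many $\beta$ are excluded.

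The proof uses two geometric consequences of the randomness of the cue, established in Appendix B. Neither involves the trace.

\begin{lemma}\label{bodies}
Let $0<\beta<2$. Let $X_K$ be the number of channels that are not inside $R_\beta$ but lie in some $\beta$-body $B\subseteq S$ with $|B|>K$. Then $\E X_K\le2|E|e^{-\varrho K/2}$.
\end{lemma}

\begin{lemma}\label{stable}
Let $1\le\beta<\beta+\eps<2$ and $T=R_{\beta+\eps}$. Let $(U,\B)$ be a cover of $T$ anchored at $C$, chosen in any way, whose $\beta$-cost is at most $|T|+\Delta$ for a random $\Delta\ge0$. Then, for every $\lambda>0$,
\[
\varrho\,\E|T\setminus U|\le\lambda\sqrt{3\kappa M\,\E\Delta/\eps}+\tfrac14\kappa Me^{-\lambda}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $\omega=(x^1,\dots,x^P,C)$, and let $\omega'$ be a conditionally independent copy given $(\bar J,C,x_C)$. The output $\hat x$ can be taken to be the first pattern of $\omega'$. The copy has the same law as $\omega$, and it has the same clipped trace and the same cue.

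The restriction of $x$ to $T=R_{\beta+\eps}(S,C)$ is compatible. Since compatibility depends only on $\bar J$, Eq.~\ref{twobounds} can be applied to this configuration \emph{in the copy}, where the true pattern is $\hat x$. It provides a cover of $T$ with anchor $T\cap W\supseteq C$ and $\beta$-cost at most $|T|+\Delta$, where $\Delta=\log Z(\omega')/\log D$. Hence $\E\Delta\le2\kappa M/\log D$. Lemma \ref{stable} with $\lambda=\frac12\log L$ gives
\[
\varrho\,\E|T\setminus W|\le\frac{\kappa M}{\sqrt L}\Big(\frac{\sqrt6}{2}\log L+\frac14\Big)\le\varrho\,\delta M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $A=C\cup W$ and $\Delta=r_\beta(S,A)-r_\beta(S,C)$. It is shown first that $\Delta$ is small, and then that this confines $A$ to the rigid component.

The inputs of the decoder, its independent randomness and the set $A$ together determine $x_A$. Naming $A$ costs at most $M\log2$. By Eq.~\ref{twobounds},
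\[
H(x\mid J,S,C,x_C)\le M\log2+\E\log\N(A)\le3\kappa M+\E[\Phi_\beta-\Delta]\log D .
\]
Comparison with Eq.~\ref{lower} yields $\E\Delta\le6\kappa M/\log D$.

Let $(U,\B)$ be a cover of $S$ anchored at $A$ of least $\beta$-cost. Let $(U',\B')$ be a cover of $U$ anchored at $C$ of least $(\beta-\eps)$-cost. Then $U'$, with the patches of both lists, is a cover of $S$ anchored at $C$. So the $\beta$-cost of $(U',\B')$ is at least $|U|-\Delta$.

Let $I$ be the set of modules of $U$ lying neither in $U'$ nor in a patch of $\B'$. They are isolated in $G[U]$, so $U\setminus I$ with no patches is a cover of $U$. The $(\beta-\eps)$-cost of $(U',\B')$ is thus at most $|U|-|I|$. Its two costs differ by $\eps|\B'|$, whence
\[
|I|+\eps|\B'|\le\Delta .
\]

By Lemma \ref{basic}(iii), $U'\subseteq R_{\beta-\eps}$ and the patches of $\B'$ are $(\beta-\eps)$-bodies. Let $K\ge2$. A body with more than $K$ modules has no isolated module, because it is rigid over a pair that omits any given one. Each of its modules outside $R_{\beta-\eps}$ is therefore an endpoint of a channel counted by $X_K$, taken at exponent $\beta-\eps$. Consequently
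\[
|W\setminus R_{\beta-\eps}|\le|U\setminus R_{\beta-\eps}|\le|I|+K|\B'|+2X_K\le K\Delta/\eps+2X_K .
\]
With $K=(2/\varrho)\log L$, Lemma \ref{bodies} bounds the expectation by
\[
\frac{12\kappa M\log L}{\varrho L}+\frac{\kappa M}{2L}\le\delta M .\qedhere
\]
\end{proof}

The decoder in (a) makes guesses outside the rigid component. These can be suppressed. Suppose $\delta\le1/4$, and activate a feature only when its conditional probability exceeds $1-\sqrt\delta$. The expected number of wrong activations is then at most $\sqrt\delta M$. If $q_m$ is the conditional probability of the true value at $m$, part (a) says that $\E\sum_{m\in R_{\beta+\eps}}(1-q_m)\le\delta M$. By Markov's inequality, at most $\sqrt\delta M$ modules of $R_{\beta+\eps}$ are missed on average.

\subsection{The planar case}\label{planar}

Regard the modules of $S$ as joints in generic position in the plane, and the channels between them as bars. The theorem of Lov\'asz and Yemini (1982) gives the number of independent bars as the minimum of $\sum_i(2|B_i|-3)$, over families of sets of at least two joints such that every bar lies inside one of them. The minimum is attained by the maximal rigid subframeworks.

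Suppose $|C|\ge2$, and pin the cue by adding all bars between cued joints. One of the maximal rigid subframeworks then contains $C$, so the number of independent bars is $2r_{3/2}(S,C)-3$. The same holds for every subset of $S$ containing $C$. Therefore $R_{3/2}$ is the set of joints that cannot move, and $2\Phi_{3/2}$ is the number of floppy modes in the sense of rigidity percolation (Jacobs and Thorpe, 1995).

At $P=D^{3/2}$, Theorem \ref{entropy} thus assigns the entropy $\frac12\log D$ to each floppy mode. For a fixed network with $P=\lfloor D^{3/2}/\log D\rfloor$, take $\eps=3/2-\beta$ in Theorem \ref{main}. Then $L\to\infty$ as $D\to\infty$. Also $R_{\beta-\eps}=R_{3/2}$ eventually, since failure of rigidity is an open condition on the exponent. With probability tending to one, all immobile joints are retrieved, and no decoder retrieves a mobile one.

Large patches cannot in general be replaced by a count of channels. Let a fully active network consist of complete graphs on five modules, joined by a perfect matching. Counting $2-\beta$ per channel would allow complete retrieval up to $\beta=8/5$. However, the cover by the complete graphs and the matching costs $|C|+(2-0.7\beta)M$. Since $|S\setminus R_\beta|\ge\Phi_\beta$ by Lemma \ref{basic}(i), a positive fraction is already lost for $\beta>10(1+\varrho)/7$.

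\subsection{Random architecture. Activity isles}\label{random}

A sequence of networks with $M\to\infty$ is called \emph{locally Poissonian} if three conditions hold: $\kappa$ is bounded; $|S|/M\to\tau>0$ in probability; and $G[S]$ converges locally in probability to the Galton--Watson tree with Poisson offspring of mean $c>0$. A Bernoulli random graph with independent activation is an example, with $c=s'\tau$. The isle formula of Fulvi Mari (2004) for correlated activation is that of the same tree with $c=s't_1$, where $t_1$ is the probability that a neighbour of an active module is active.

The \emph{balanced loads} $\ell(m)$ of a graph (Hajek, 1990) are obtained by dividing a unit mass from each edge between its endpoints, so that no mass goes to the endpoint of strictly larger total load. Anantharam and Salez (2016, Theorems 1 and 2) proved that, under local convergence to the Poisson tree, their empirical distribution converges weakly to a law $\Law_c$ of mean $c/2$. It is determined by
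\[
\int(\ell-\sigma)^+\,d\Law_c(\ell)=\max\Big\{\frac c2\,\Prob(\xi_1+\xi_2>1)-\sigma\,\Prob(\xi_1+\dots+\xi_N>\sigma)\Big\}.
\]
Here $N$ is Poisson of mean $c$. The maximum is over laws on $[0,1]$, for independent $\xi_i$, such that $1-\sigma+\xi_1+\dots+\xi_N$, clipped to $[0,1]$, has the same law.

\begin{theorem}\label{poisson}
Let the networks be locally Poissonian, let $\varrho>0$ be fixed, and let $D\to\infty$ at any rate.

(a) If $P/D\to\infty$ and $\log P/\log D\to1$, then
\[
Q^*\to\varrho+(1-\varrho)\big[1-(1+c\theta)e^{-c\theta}\big],
\]
where $\theta$ is the root in $(0,1]$ of $\theta=1-(1-\varrho)e^{-c\theta}$.

(b) If $\log P/\log D\to\beta\in(1,2)$ and $\sigma=1/(2-\beta)$, then for every $u\in(0,\sigma)$
\[
\Law_c\big((\sigma,\infty)\big)\le\liminf Q^*\le\limsup Q^*\le\Law_c\big([u,\infty)\big)+\frac{\varrho\,\sigma}{\sigma-u}.
\]
\end{theorem}

The proof is in Appendix C. The number $\theta$ is the isle bound $1-f$ of Fulvi Mari (2004). For the parameters used there, $c=3.2$ and $\varrho=0.05$, it equals $0.955$, whereas the limit in (a) is $0.819$. No dynamics can therefore stay close to the isle bound once features are heavily shared.

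By (b), the optimal quality for weak cues is $\Law_c((\sigma,\infty))$ whenever $\sigma$ is not an atom of $\Law_c$. Let $\sigma_c\ge c/2$ be the upper end of the support of $\Law_c$, and put
\[
\beta^*=2-1/\sigma_c\ \ge\ 2-2/c .
\]
For $1<\beta<\beta^*$, a cue of any positive density retrieves a fraction of the pattern bounded below independently of $\varrho$. For $\max(1,\beta^*)<\beta<2$, the quality is $O(\varrho)$. With $c=3.2$ one has $\beta^*\ge1.375$, so the capacity exceeds the linear load by a power of $D$.

\subsection{Retrieval dynamics of finite range}\label{range}

Let $V_h(m)$ be the set of modules within distance $h$ of $m$ in $G$. A decoder has \emph{range $h$} if $\hat x_m$ depends only on the trace and the cue inside $V_h(m)$, and on independent randomness. Any parallel dynamics that acts through the channels for $h$ steps is of this kind. Define
\[
R^h_\beta=\big\{m\in S:\ m\in R_\beta\big(S\cap V_h(m),\,C\cap V_h(m)\big)\big\}.
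\]

The \emph{rigidity rule} with parameter $\beta_+$ is the following decoder of range $h$. Module $m$ examines the sets $T\subseteq V_h(m)$ that contain it and are $\beta_+$-rigid over $C\cap V_h(m)$. If one of them carries a compatible configuration $y$ that agrees with the cue, the module adopts $y_m$. Otherwise it stays quiescent. Like the oscillatory process, the rule proposes features and keeps those with enough support, but support is now measured by rigidity. It inspects at most $(D+1)^{|V_h(m)|}$ configurations.

A sequence of architectures is \emph{hyperfinite} if, for every $\eta>0$, there is $h$ such that each graph can be cut into components of diameter at most $h$ by deleting at most $\eta M$ channels. Boxes of a lattice are hyperfinite, and so are planar graphs of bounded degree (Lipton and Tarjan, 1980).

\begin{theorem}\label{local}
Let $\kappa$ be bounded, $\varrho>0$ fixed, $D\to\infty$ and $\log P/\log D\to\beta$. Fix $1<\beta_-<\beta<\beta_+<2$.

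(a) For fixed $h$, every decoder of range $h$ has $\E|W\setminus R^h_{\beta_-}|=o(M)$. The rigidity rule retrieves $R^h_{\beta_+}$ and leaves the other modules quiescent, with $o(M)$ exceptions on average.

(b) If the architectures are hyperfinite and $\beta_+<\beta'<2$, then $\E|R_{\beta'}\setminus R^h_{\beta_+}|/M\to0$ as $h\to\infty$, uniformly along the sequence.

(c) If the networks are locally Poissonian, the limiting quality of any decoder of fixed range is at most a quantity $g(\varrho)$, independent of the range, that tends to zero with $\varrho$.
\end{theorem}

\begin{proof}
(a) At most $\kappa M/k^2$ modules have degree above $k$, and any $a$ modules have at most $\sqrt{\kappa Ma}$ neighbours. Iterating $h$ times shows that the fraction of modules with $|V_h(m)|>n$ tends to zero as $n\to\infty$, uniformly. It thus suffices to treat a module with $|V_h(m)|\le n$.

Regard $G[V_h(m)]$ as a network of its own. It has at most $n$ modules and its $\kappa$ is at most $n^2$. Theorem \ref{main}(b) for this network gives the first claim.

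For the second, write $\eps=\beta_+-\log P/\log D$. Suppose that a configuration $y$ accepted by the rule differs from $x$ somewhere. A cover attaining $\chi(y)$ has an anchor smaller than $T$, so by rigidity it has at least one patch. Its $\beta_+$-cost is at least $|T|$. Hence $\chi(y)\ge|T|+\eps$ and $Z\ge D^\eps$. By Lemma \ref{count}, this has probability at most $e^{2n^3}D^{-\eps}\to0$. Outside this event the accepted configurations are exactly the restrictions of $x$ to rigid subsets of the foreground that contain $m$.

(b) Let $G'$ be obtained by deleting at most $\eta M$ channels, with components of diameter at most $h$. In $G'$, take a cover of $T=R_{\beta'}$ anchored at $C$ of least $\beta_+$-cost. Its anchor $U$ is rigid over $C$ in $G'$. The part of $U$ in each component is then rigid over the cue in that component, since a cheaper cover of it would extend to $U$. Therefore $U\subseteq R^h_{\beta_+}$.

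Adding as patches the deleted channels inside $T$ gives a cover in $G$ of cost at most $|T|+\eta M$. Lemma \ref{stable} with $\lambda=\eta^{-1/4}$ gives
\[
\E|T\setminus U|\le\frac{2\kappa M\eta^{1/4}}{\varrho\sqrt{\beta'-\beta_+}} .
\]

(c) Let $m\in R^h_{\beta_-}\setminus C$. By (a) and local convergence, it may be assumed that $|V_h(m)|\le n$ and that the neighbourhood of radius $n$ of $m$ in $G[S]$ is a tree. Remove the cued modules from the local rigid component, and let $A$ be the connected piece containing $m$. Suppose it has $a$ modules and $j$ channels to the cue. Removing $A$ from the anchor, and using its $a-1+j$ channels as patches, shows that $(2-\beta_-)(a-1+j)\ge a$. Thus $j>\alpha a$, where $\alpha=(\beta_--1)/(2-\beta_-)$.

In the Poisson tree, the expected number of subtrees of size $a$ containing the root, with $j=\lceil\alpha a\rceil$ marked cued neighbours, is
\[
\frac{(ca)^{a-1}}{a!}\,\frac{(c\varrho a)^j}{j!}\le\frac1c\Big[ec\Big(\frac{ec\varrho}{\alpha}\Big)^{\alpha}\Big]^a ,
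\]
provided $ec\varrho\le\alpha$. Take $g(\varrho)$ to be $\varrho$ plus the sum of these bounds over $a\ge1$.
\end{proof}

\section{Discussion}

With feature sharing, a path of active modules leading to the cue does not suffice for retrieval. A module has to be braced to the cue, and the bracing required grows with the load. One combinatorial count describes the retrievable set and the entropy of the spurious states for all architectures of bounded mean-square degree. Correlated activation enters only through the subgraph that a pattern activates. Clipped synapses do as well as full Hebbian counts, up to a constant factor in the load.

The architecture also decides whether the stored information is accessible to a fast dynamics. In a random network with $1<\beta<\beta^*$, a weak cue determines a substantial part of the pattern, yet no dynamics of fixed range finds it. Hyperfinite architectures have no such gap, except possibly at the exponents where the rigid component jumps. This suggests a function for topographic organization that is not visible at linear load.

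The results have some limits. The error $\delta$ decreases too slowly to be numerically informative for cortical values of $D$. At a load where the rigid component jumps, the quality is only bracketed. The decoder of Theorem \ref{main}(a) is not claimed to be efficient, and Theorem \ref{local}(c) does not cover ranges that grow arbitrarily with the network. Whether a circuit of model neurons can implement the rigidity rule is left open.

\section*{Appendix A\\ {\normalsize Entropy of the trace}}

To prove Eq.~\ref{lower}, give every pattern its own independent cue $C_p$, with $C_1=C$, and let $\Sigma=(S_p,C_p)_{p\le P}$. The trace will be described economically, for all patterns at once.

For each $p$, choose by a fixed rule a least-cost cover of $S_p$ anchored at $C_p$, with anchor $U_p$. Assign each channel of $G[S_p]$ not inside $U_p$ to a patch containing it. Split the channels assigned to each patch into connected classes. Classes coming from one patch have no module in common, so the resulting partition $\mathcal F_p$ satisfies
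\begin{equation}\label{partition}
|U_p|+\sum_{F\in\mathcal F_p}(v(F)-\beta)\le r_\beta(S_p,C_p).
\end{equation}

Let $Y$ consist of the following data:
\begin{itemize}
\item the restriction of $x^p$ to $U_p$, for every $p$;
\item the counts $J_m$, for every $m$;
\item for every connected set $F$ of channels, the \emph{unordered} list of the restrictions to $V(F)$ of the $n_F$ patterns with $F\in\mathcal F_p$.
\end{itemize}
Then $(\Sigma,Y)$ determines $J$ and every $x^p_{C_p}$.

Fix $\Sigma$. The first item takes at most $D^{\sum_p|U_p|}$ values. Each $J_m$ takes at most $\binom{P+D}{D}\le4^P$ values. If $n_F\ge1$, then $n_F\le P\le D^{v(F)}$, and the list for $F$ takes at most
\[
\binom{D^{v(F)}+n_F-1}{n_F}\le\Big(\frac{2eD^{v(F)}}{n_F}\Big)^{n_F}
\]
values. The logarithm of this bound is
\[
n_F\big[(v(F)-\beta)\log D+\log(2e)+\log(P/n_F)\big].
\]

The last term accounts for classes used by few patterns. To control it, put $w_F=\prod_{m\in V(F)}2^{-k_m}$. If channels are kept independently with probability $1/2$, then $F$ is a cluster with probability at least $w_F$. There are at most $M$ clusters, so $\sum_Fw_F\le M$. Moreover,
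\[
n_F\log(P/n_F)\le n_F\log(1/w_F)+Pw_F .
\]
Module $m$ belongs to at most $k_m$ classes of each pattern. Hence $\sum_Fn_F\log(1/w_F)\le P\log2\,\sum_mk_m^2$. Also $\sum_Fn_F\le P|E|$. With Eq.~\ref{partition}, these estimates give
\begin{align*}
\frac{H(Y\mid\Sigma)}{P}&\le\E r_\beta(S,C)\log D+M(1+\log4)+|E|\log(2e)+\log2\sum_mk_m^2\\
&\le\E r_\beta(S,C)\log D+3\kappa M .
\end{align*}

Given $\Sigma$, the patterns have total entropy $P\,\E|S|\log D$, and they determine $Y$. Therefore
\[
P\,(\E\Phi_\beta\log D-3\kappa M)\le H(x^1,\dots,x^P\mid\Sigma,Y)\le\sum_pH(x^p\mid J,S_p,C_p,x^p_{C_p}).
\]
The $P$ terms on the right are equal by symmetry, which proves Eq.~\ref{lower}.

\section*{Appendix B\\ {\normalsize Effects of a random cue}}

\begin{proof}[Proof of Lemma \ref{bodies}]
Condition on $S$. For each channel lying in a body $B\subseteq S$ of more than $K$ modules, fix one such body before the cue is drawn. If it contains two cued modules, it is contained in $R_\beta$, by Lemma \ref{basic}(ii) with $T_1=C$. The probability that it contains fewer is at most
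\[
2\,\E\,2^{-|B\cap C|}=2(1-\varrho/2)^{|B|}\le2e^{-\varrho K/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{stable}]
The set $A=T\setminus U$ contains no cued module. It will be shown that it has a small boundary, and that cue-free sets of small boundary are small.

The $(\beta+\eps)$-cost of the cover is at least $|T|$, so $\eps|\B|\le\Delta$. The union of $U$ and all the patches is the anchor of a cover with no patches, so by rigidity it is $T$. Hence
\[
|T|\le|U|+\sum_{B}|B\setminus U|\le|T|+\Delta+\beta|\B|-\sum_B|B\cap U| ,
\]
and $\sum_B|B\cap U|\le3\Delta/\eps$.

For $A'\subseteq T$, let $b(A')$ be the number of channels between $A'$ and $T\setminus A'$. A channel between $A$ and $U$ lies in a patch, so at most $3\Delta/\eps$ modules of $U$ touch such channels. The Cauchy--Schwarz inequality gives
\begin{equation}\label{boundary}
b(A)\le\sqrt{3\kappa M\Delta/\eps}.
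\end{equation}

Let $\mathcal A$ be the family of subsets of $T$ that contain no entire component of $G[T]$. Every component meets $C$, so $A\in\mathcal A$. Define
\[
\Theta=\sum_{A'\in\mathcal A}\mathbf 1\{A'\cap C=\emptyset\}\,e^{\varrho|A'|-\lambda b(A')} .
\]
A member of $\mathcal A$ is determined by its boundary channels, each with its inner endpoint marked. If $T$ were fixed and its modules were cued independently, it would follow that
\begin{equation}\label{theta}
\E\Theta\le\sum_{A'\in\mathcal A}e^{-\lambda b(A')}\le(1+2e^{-\lambda})^{|E|}.
\end{equation}

In fact $T$ depends on the cue, but the dependence has a favourable sign. Fix $S$ and a possible value $T$ of the rigid component. By Lemma \ref{basic}(ii), no larger subset of $S$ is $(\beta+\eps)$-rigid over $T$. So $R_{\beta+\eps}=T$ holds exactly when $C\subseteq T$ and $T$ is $(\beta+\eps)$-rigid over $C$. Given $S$ and $T$, the cue is therefore an independent sample of density $\varrho$ from $T$, conditioned on an increasing event.

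The variable $\Theta$ is a decreasing function of $C$. By the inequality of Harris (1960), an increasing and a decreasing function are non-positively correlated under a product measure. Hence Eq.~\ref{theta} also holds conditionally on $S$ and $T$. It follows that
\[
\E[\varrho|A|-\lambda b(A)]\le\E\log\Theta\le2|E|e^{-\lambda}\le\tfrac14\kappa Me^{-\lambda}.
\]
Eq.~\ref{boundary} and Jensen's inequality complete the proof.
\end{proof}

\section*{Appendix C\\ {\normalsize The locally Poissonian case}}

\begin{proof}[Proof of Theorem \ref{poisson}(a)]
Apply Theorem \ref{main} with $\eps=(\beta-1)/2$. Then $L=\frac12\log(P/D)\to\infty$, and both exponents $\beta\pm\eps$ exceed $1$ and tend to $1$. It suffices to find the limit of $\E|R_{\beta'}|/\E|S|$ when $\beta'$ tends to $1$ from above.

A path of at most $n$ channels is $\beta'$-rigid over its two ends if $1<\beta'\le1+1/n$. Indeed, suppose an anchor omits $i\ge1$ of its modules. Then at least $i+1$ channels of the path must be covered by patches. A patch $B$ contains at most $|B|-1$ of them. By Eq.~\ref{forest}, the patches cost at least $(i+1)(2-\beta')$, which is at least $i$ because $i+1\le n$. So $R_{\beta'}$ eventually contains every such path of $G[S]$ with cued ends.

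Conversely, every uncued module of $R_{\beta'}$ has at least two neighbours in $R_{\beta'}$, because a single channel costs $2-\beta'<1$. If its neighbourhood of radius $n$ in $G[S]$ is a tree, then two of its branches each contain a cued module or reach distance $n$.

Pass to the Poisson tree and let $n\to\infty$. An infinite branch almost surely contains a cued module. Both bounds thus tend to the probability that the root is cued or has two branches containing a cued module. A branch contains one with probability $\theta$, so the number of such branches is Poisson of mean $c\theta$. This gives the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}(b)]
Fix $\beta'\in(1,2)$, and put $\sigma'=1/(2-\beta')$ and $R=R_{\beta'}$. Loads are those of $G[S]$. By Theorem \ref{main}, it suffices to bound $|R|$ from above for $\beta'<\beta$ and from below for $\beta'>\beta$.

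\emph{Upper bound.} Let $u<\sigma'$, $\Lambda=\{m:\ell(m)\ge u\}$ and $U=R\cap(\Lambda\cup C)$. Use as patches the channels of $G[R]$ not inside $U$. By rigidity there are at least $\sigma'|R\setminus U|$ of them. Each has an endpoint outside $\Lambda$, and so sends no mass into $\Lambda$. Its mass goes to $(R\setminus U)\cup(C\setminus\Lambda)$, where loads are below $u$. Thus $\sigma'|R\setminus U|\le u(|R\setminus U|+|C|)$, and
\[
|R|\le|\Lambda|+\frac{\sigma'}{\sigma'-u}\,|C| .
\]
Use the weak convergence of the loads, and let $\beta'$ increase to $\beta$.

\emph{Lower bound.} Let $u>\sigma'$, $\Lambda=\{m:\ell(m)>u\}$ and $T=\Lambda\cup R$. Take a cover of $T$ anchored at $R$ of least $\beta'$-cost. By Lemma \ref{basic}(i) it also has least cost among covers anchored at $C$. By Lemma \ref{basic}(iii), its anchor is $R$ and its patches are bodies.

A patch of three or more modules is connected, since otherwise splitting it would lower the cost. By Eq.~\ref{forest} it contains a cycle. Let $e$ be the number of channels of $G[T]$ not inside $R$, and let $e'$ be the number of these that lie in such a patch. Each of the latter is either counted by $X_K$, or lies within distance $K$ of a cycle of $G[S]$ of length at most $K$. Local convergence and the bound on $\kappa$ make the expected number of the second kind $o(M)$. Letting $K\to\infty$ in Lemma \ref{bodies} gives $\E e'=o(M)$.

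Each of the other $e-e'$ channels is a patch by itself. The cost is at most $|T|$, so $e-e'\le\sigma'|\Lambda\setminus R|$. On the other hand, modules of $\Lambda$ receive mass only from channels inside $\Lambda$, so $e\ge u|\Lambda\setminus R|$. Therefore
\[
(u-\sigma')\,\E|\Lambda\setminus R|\le\E e'=o(M).
\]
Use the weak convergence of the loads, and let $u$ and $\sigma'$ decrease to $\sigma$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anantharam V, Salez J (2016) The densest subgraph problem in sparse random graphs. \emph{Ann. Appl. Probab.} 26: 305--327.

Bresler G, Guo C, Polyanskiy Y, Yao A (2025) Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

Chan C, Al-Bashabsheh A, Zhou Q, Kaced T, Liu T (2016) Info-clustering: a mathematical theory for data clustering. \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.} 2: 64--91.

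Du H (2025) Optimal recovery of correlated Erd\H{o}s--R\'enyi graphs. arXiv:2502.12077.

Fulvi Mari C (2004) Extremely dilute modular neuronal networks: neocortical memory retrieval dynamics. \emph{J. Comput. Neurosci.} 17: 57--79. arXiv:cond-mat/0107612.

Fulvi Mari C, Treves A (1998) Modeling neocortical areas with a modular neural network. \emph{BioSystems} 48: 47--55.

Hajek B (1990) Performance of global load balancing by local adjustment. \emph{IEEE Trans. Inform. Theory} 36: 1398--1414.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56: 13--20.

Jacobs DJ, Thorpe MF (1995) Generic rigidity percolation: the pebble game. \emph{Phys. Rev. Lett.} 75: 4051--4054.

Kropff E, Treves A (2005) The storage capacity of Potts models for semantic memory retrieval. \emph{J. Stat. Mech.} P08010.

Laman G (1970) On graphs and rigidity of plane skeletal structures. \emph{J. Engrg. Math.} 4: 331--340.

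Lipton RJ, Tarjan RE (1980) Applications of a planar separator theorem. \emph{SIAM J. Comput.} 9: 615--627.

Lov\'asz L, Yemini Y (1982) On generic rigidity in the plane. \emph{SIAM J. Algebraic Discrete Methods} 3: 91--98.

Mountcastle VB (1997) The columnar organization of the neocortex. \emph{Brain} 120: 701--722.

O'Kane D, Treves A (1992) Why the simplest notion of neocortex as an autoassociative memory would not work. \emph{Network} 3: 379--384.

Wang R, Hu J (2026) Shared information governs multi-view planted matching. arXiv:2611.32892.
\par}

\end{document}
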